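# Recursive Feasibility and Deadlock Resolution from One Warning Bit for Synchronized Robots in Free Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed trajectory generators usually obtain recursive feasibility by keeping a full stop in reserve. They therefore need the states or plans of all robots within a distance of order $B=v_{\max}^2/a_{\max}$. This paper shows that one bit, sensed at an asymptotically shorter range, is enough. The robots are indexed double integrators in obstacle-free $\mathbb R^2$ or $\mathbb R^3$. They share a frame and a clock, and they never communicate. Each learns only whether some other robot is within a radius $R$, and follows its own plan until this first happens. Let $r_{\min}$ be the safety distance. For large $B/r_{\min}$, a scheme with $R=O(B^{2/3}r_{\min}^{1/3})$ keeps any number of robots collision-free if they start more than $R$ apart. If the targets are also at least $100R$ apart, all robots arrive in polynomial time. A warned robot does not stop. It merges onto one of a fixed family of uniform motions that never collide, built from a lattice of matrices with nonvanishing determinant. In the plane the exponent $2/3$ is optimal, by the Kakeya theorem of Wang and Zahl. In space it is optimal if the corresponding Kakeya estimate holds in $\mathbb R^4$. Without a common clock, planar robots need $R>B/400$.

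## I. Introduction

A fast robot cannot stop at once, so a distributed planner must decide how far to look and what to ask about the robots it finds. Methods with safety guarantees fall into roughly four groups: space partitions such as buffered Voronoi cells [2], together with model predictive control (MPC) over cells or local safe sets [1], [3], [4]; barrier certificates derived from pairwise braking [5]; loiter circles and reserved discs [6], [7]; and reachability analysis, which in [8] certifies three vehicles. A stop or a full turn at top speed occupies a region whose size is of order $B=v_{\max}^2/a_{\max}$, called here the braking distance. Methods that reserve such a maneuver have to look that far.

The closest work is the IMPC-DR method of Chen, Guo and Li [1]. It ends every plan at rest and adds a warning band around each robot. It is recursively feasible for any number of robots, provided that whole trajectories are exchanged within a radius larger than $2B$ [1, Thms. 3 and 4]. Robots at rest can block one another, and a right-hand rule is shown to exclude stable deadlocks under conditions on the targets [1, Thm. 2]. Arrival is not proved. The later method [9] uses sensed positions instead of messages, and its convergence statement concerns neighborhoods of the targets.

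This leaves open how much of that information is needed. One robot can swerve around one obstacle from a distance of order $\sqrt{Br_{\min}}$ [10], but it must see which way to swerve. This paper studies the extreme case in which nothing is left except the warning. A robot knows that someone is near, but not who, where, how fast or how many. It could brake at every warning, but this needs a radius of order $B$ and freezes any pair that stops within range.

The proposed method replaces the terminal stop by a terminal *lane*. Lanes are motions with constant velocity, fixed in advance for all robots. No two lanes ever come closer than $r_{\min}$, and yet a lane can be reached from any state in much less than the braking time. No two lanes have the same velocity, so robots on lanes drift apart.

The contributions are as follows. All concern double integrators in free space with a common frame, and the first three assume a common clock.

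- For $d=2,3$ and large $B/r_{\min}$, a filter with $R=O(B^{2/3}r_{\min}^{1/3})$ is recursively feasible for any number of robots that start more than $R$ apart. It passes any admissible input unchanged whenever the sampled bit is zero (Theorem 1).
- If, in addition, each robot knows its index and the targets are at least $100R$ apart, then all robots come to rest at their targets in polynomial time. Thus neither deadlock nor livelock occurs (Theorem 2).
- Consider any one-bit scheme that is safe for all team sizes and lets a robot follow its plan until it is first warned. In the plane it needs $R\ge c_\varepsilon r_{\min}(B/r_{\min})^{2/3-\varepsilon}$ for every $\varepsilon>0$. For $d=3$ this bound is conditional on a Kakeya estimate in $\mathbb R^4$ (Theorem 3).
- If the clocks have unknown offsets, every such planar scheme needs $R>B/400$ (Theorem 4).

Several ingredients come from elsewhere. Keeping a safe fallback trajectory is standard [1], [6]. Matrix lattices with nonvanishing determinant come from Dickson's cyclic algebras and are widely used in space-time coding [11], [12]. Non-colliding discs with distinct constant velocities are constructed in [13], and packings by nonparallel cylinders in [14]. The property needed here is that such a family passes close to every position and velocity at every time. The lower bound uses the theorem of Wang and Zahl [15] as a black box.

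Section II states the problem. Section III describes the method and Section IV analyzes it. Section V concludes.

## II. Problem Statement

### A. Robot Dynamics

Robots $i=1,\dots,N$ move in $\mathbb R^d$, where $d\in\{2,3\}$, according to
$$\dot p^i=v^i,\qquad \dot v^i=u^i,\qquad \|u^i\|\le a_{\max},\qquad \|v^i\|\le v_{\max}.$$
A trajectory or input that respects these bounds is *admissible*. The team is *collision-free* if $\|p^i(t)-p^j(t)\|\ge r_{\min}$ for all $i\ne j$ and all $t$.

Units are chosen so that $r_{\min}=a_{\max}=1$. The speed limit is then
$$V=\sqrt{B/r_{\min}},$$
and the length $B^{2/3}r_{\min}^{1/3}$ becomes $V^{4/3}$.

### B. The Warning Bit

Each robot knows its index, its own state in a common frame, and the common time. Its only information about the others is
$$b^i(t)=\begin{cases}1,&\text{if }\|p^i(t)-p^j(t)\|\le R\text{ for some }j\ne i,\\0,&\text{otherwise.}\end{cases}$$
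The robot is *warned* if $b^i=1$ and *clear* otherwise.

Each robot also has a private *plan*. This is any admissible trajectory that starts at rest, reaches rest at the robot's target in finite time, and stays there. The time-optimal trajectory is one example.

**Definition 1 (One-Bit Scheme).** A one-bit scheme is a causal deterministic rule that gives each robot an admissible trajectory as a function of its index, its plan and the history of its bit. A robot must follow its plan as long as it has never been warned.

The last requirement excludes schemes that buy safety by slowing down or rerouting robots that have met nobody. Memory and computation are not restricted.

### C. Recursive Feasibility and Deadlock

**Definition 2 (Recursive Feasibility).** A sampled controller is recursively feasible if, at every sampling time, each robot can compute an admissible continuation of its trajectory for all future time, and these continuations are jointly collision-free.

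**Definition 3 (Arrival).** The team arrives if every robot is at rest at its target from some finite time on.

Arrival excludes both deadlock and livelock.

**Problem 1.** Find the smallest radius $R$ for which a one-bit scheme is collision-free for every $N$ and all plans with well-separated starts and targets. Achieve recursive feasibility and arrival with that radius.

## III. Proposed Solution

The solution has four parts: the lanes, a merging maneuver, a safety filter, and a rule that brings disturbed robots to their targets.

### A. Lanes

Matrices carry the Frobenius norm. The following lemma is classical, and a proof is given in Appendix A.

**Lemma 1.** *There are a full-rank lattice $\mathcal O\subset\mathbb R^{d\times d}$ and an absolute constant $\rho\ge1$ such that:*

1. *$|\det M|\ge1$ for every nonzero $M\in\mathcal O$;*
2. *for every real matrix $G$ with $\det G=1$, every closed ball of radius $\rho$ contains a nonzero point of $\mathcal OG$.*

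Put $\kappa=2\sqrt{\rho V}$.

**Definition 4 (Lane).** Let $M\in\mathcal O$ be nonzero, with columns $m_1,\dots,m_d$. The motion
$$\lambda_M(t)=\kappa(m_1+t\,m_2)$$
is a lane if its speed is at most $V$ and, when $d=3$, also $\|m_3\|\le\rho$.

For $d=3$, bounding the third column and then discarding it is the standard cut-and-project construction.

**Lemma 2.** *Let $\lambda$ be a lane, and let $\lambda'$ be a different lane or the constant zero. Then, for all $t$,*
$$\|\lambda(t)-\lambda'(t)\|\;\|\dot\lambda-\dot\lambda'\|\ge2V.\tag{1}$$
*In particular, different lanes are always at distance at least $1$.*

*Proof.* The difference of the two matrices is a nonzero element of $\mathcal O$. Call its columns $f_1,\dots,f_d$. When $d=3$ we have $\|f_3\|\le2\rho$. Adding $tf_2$ to $f_1$ does not change the determinant, so Hadamard's inequality gives
$$1\le2\rho\,\|f_1+tf_2\|\,\|f_2\|.$$
Multiplying by $\kappa^2/(2\rho)=2V$ yields (1). The last claim follows from $\|\dot\lambda-\dot\lambda'\|\le2V$. ∎

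### B. Merging onto a Lane

Define
$$T=(2000\rho\kappa)^{2/3},\qquad R=1+4VT.\tag{2}$$
Thus $T$ is a constant multiple of $V^{1/3}$. The algorithms, and Theorems 1 and 2, assume
$$T\le V/10,\tag{3}$$
which holds once $B/r_{\min}$ exceeds an absolute constant. Under (3) we have $T\ge1$, $R\le V^2$ and $R=O(V^{4/3})$.

**Lemma 3.** *From any state $(p,v)$ with $\|v\|\le V$, at any time $t$, there is an admissible input of norm at most $1/100$ that gives the robot the position and velocity of a lane at time $t'=t+T$.*

*Proof.* Let $(\bar p,\bar v)$ be the state at $t'$ under the constant input $-v/(200V)$. Define $G$ by
$$MG=\big[\,(m_1+t'm_2)/\sqrt T,\ \ \sqrt T\,m_2,\ \ m_3\,\big],$$
where third columns are omitted if $d=2$. Then $\det G=1$. Apply Lemma 1 to the ball centered at $[\,\bar p/(\kappa\sqrt T),\ \sqrt T\bar v/\kappa,\ 0\,]$. This gives a nonzero $M$, with $\|m_3\|\le\rho$ if $d=3$, such that $P=\lambda_M(t')-\bar p$ and $Q=\dot\lambda_M-\bar v$ satisfy
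$$\|P\|\le\rho\kappa\sqrt T,\qquad \|Q\|\le\rho\kappa/\sqrt T.$$

To the position at time $t+s$, for $0\le s\le T$, add the cubic
$$c(s)=\Big(\frac{3s^2}{T^2}-\frac{2s^3}{T^3}\Big)P+\Big(\frac{s^3}{T^2}-\frac{s^2}{T}\Big)Q.$$
It has $c(0)=\dot c(0)=0$, $c(T)=P$ and $\dot c(T)=Q$. By (2),
$$\|\ddot c\|\le\frac{6\|P\|}{T^2}+\frac{4\|Q\|}{T}\le\frac{10\rho\kappa}{T^{3/2}}=\frac1{200}.$$
So the total input has norm at most $1/100$. The speed at time $t+s$ is at most
$$\Big(1-\frac{s}{200V}\Big)\|v\|+\frac s{200}\le V.$$
Taking $s=T$ shows that $\lambda_M$ has speed at most $V$, so it is a lane. ∎

This maneuver is called a *merge*. If the robot is already on a lane, its merge is defined to be the zero input.

**Remark 1.** In time $T$ a robot can adjust its position by about $T^2$ and its velocity by about $T$. The lanes meet every box whose position width times velocity width is a large enough multiple of $V$. This explains the relation $T^3\asymp V$. Finding the lane is a closest-vector problem in dimension $4$ or $9$, whatever the value of $N$.

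### C. The Safety Filter

Fix a sampling period $h\le T$, and call the times $0,h,2h,\dots$ *ticks*. A *nominal input* is any admissible input that the robot would like to apply. It need not be known in advance.

**Algorithm 1 (Lane filter).** At each tick, robot $i$ reads $b^i$.

1. If the reading is $0$, it applies its nominal input until the next tick.
2. If the reading is $1$ and the previous reading was $0$, it starts a merge, and follows the lane once the merge ends.
3. If both readings are $1$, it continues its merge or its lane.

### D. Deadlock Resolution and the Complete Algorithm

The complete algorithm runs Algorithm 1 with $h=T$ and supplies the nominal inputs. Put
$$w=T/4,\qquad\delta=T/100.$$
During a run of consecutive warned periods a robot makes one merge and then coasts. Its velocity therefore changes by at most $\delta$ over the whole run.

To *steer toward* a velocity $v^*$ means to apply the constant input $(v^*-v^i)/T$ for one period, scaled down to norm $1$ if necessary.

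**Algorithm 2 (Complete algorithm).** Each robot is in one of five modes, initially the first. The mode determines the nominal input.

1. *Planned.* The robot follows its plan. At its first warned tick it becomes drifting. If it completes the plan first, it becomes parked, with its target as its *station*.
2. *Drifting.* The robot merges. After one period it is therefore on a fixed lane, whatever its bit says.
3. *Parked.* If moving, the robot steers toward velocity zero. If at rest, it moves straight toward its station by $\delta T/2$, or by the remaining distance if that is smaller. It does so in one period, from rest to rest, with speed at most $\delta$. At a tick where it is farther than $R$ from its station, it becomes drifting.
4. *Stopping.* The robot steers toward velocity zero. At a tick where it is at rest, it becomes parked, with its current position as its station.
5. *Homing.* If the target is farther than $R/2$, the robot steers toward the velocity of norm $w$ that points at the target. Otherwise it steers toward velocity zero. At a tick where it is at rest within $R$ of the target, it becomes parked, with the target as its station.

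Ticks are numbered from $0$. The *epoch* with parameter $n\in\{2,2^6,2^{36},\dots\}$ consists of the ticks from $n$ to $n^6-1$. After the mode changes above, and before choosing its input, each robot applies this schedule.

- At tick $n$ it becomes drifting, unless it is planned or is parked with its target as station.
- At tick $n^3$ it becomes stopping if it is drifting.
- At tick $in^4$, where $i\le n$, robot $i$ becomes homing if it is parked at a station other than its target.

A robot enters the parked mode at rest, and is at rest again after every clear period. Hence a parked robot always has speed at most $\delta$. Its distance from its station can increase only within time $2T$ after a warned tick.

Algorithm 2 is a one-bit scheme in the sense of Definition 1. It does not use $N$.

## IV. Property Analyses

This section treats recursive feasibility, arrival, the optimality of the radius, and the role of the clock.

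### A. Recursive Feasibility

**Theorem 1.** *Let $d\in\{2,3\}$ and assume (2) and (3). Suppose that the robots are pairwise more than $R$ apart at time $0$, with any velocities of norm at most $V$. Then, for every $N$ and all admissible nominal inputs, Algorithm 1 is collision-free and recursively feasible. In the original units, $R=O(B^{2/3}r_{\min}^{1/3})$.*

*Proof.* By Lemma 3 a merge is always available, so all trajectories are admissible.

Fix $i\ne j$ and a time $t$. Let $t^*\le t$ be the last tick at which at least one of the two robots read $0$. It exists because both are clear at time $0$. Their distance at $t^*$ exceeds $R$, so
$$\|p^i(s)-p^j(s)\|>R-4VT=1\qquad\text{for }t^*\le s\le t^*+2T.\tag{4}$$
This settles the case $t\le t^*+2T$.

Otherwise, both robots read $1$ at all ticks in $(t^*,t]$. Each began its latest merge no later than $t^*+h$, so each follows a single lane throughout $[t^*+2T,t]$. By (4) their positions differ at $t^*+2T$, so the two lanes are different. Lemma 2 gives $\|p^i(t)-p^j(t)\|\ge1$.

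This argument uses only that the readings at time $0$ are $0$, and that every reading $0$ is truthful. So it still applies if all readings after a given tick are replaced by $1$. Each robot can compute the resulting continuation alone, and this proves recursive feasibility. ∎

**Remark 2.** The proof shows that false warnings after time $0$ do not affect safety. Also, the static equilibria analyzed in [1, Thm. 1] have no counterpart under this filter. By (1), no lane is at rest, and two lanes within distance $R$ separate beyond $R$ after time at most $R^2/V$.

### B. Arrival

The next lemma says that one robot can cross any field of parked robots without dislodging them. It is proved in Appendix B.

**Lemma 4.** *Assume (2) and (3). Suppose that at some tick all robots are at rest at their stations, robot $i$ starts homing at distance $D_0$ from its target, and the others are parked. Suppose that the $N$ stations and the target of robot $i$ are pairwise at least $100R$ apart, and that the schedule does not intervene. Then no robot becomes drifting. Within time $O((D_0+R)/T)$, robot $i$ has its target as station and all robots are at rest at their stations.*

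**Theorem 2.** *Let $d\in\{2,3\}$ and assume (2) and (3). Suppose that the starts are pairwise more than $R$ apart and the targets pairwise at least $100R$ apart. Let $\Lambda\ge2$ bound $N$, $V$, the durations of the plans, and the norms of the starts and targets. Under Algorithm 2 the team is collision-free and arrives by time $\Lambda^C$, where $C$ is an absolute constant.*

*Proof.* Safety follows from Theorem 1. Below, $\Pi$ denotes a power of $\Lambda$ with an absolute exponent, which may grow from one use to the next. We show that the team arrives during any epoch with $n\ge\Pi$. The first such epoch ends by tick $\Pi^{36}$, which gives the time bound.

*Step 1: the drifting robots leave.* Since $n$ is large, no robot is still planned at tick $n$. Until tick $n^3$, every robot is drifting or is parked with its target as station. The only possible mode change is from parked to drifting. Call such a change a *departure*.

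Let $\mathcal B$ be the ball of radius $X_0=\Lambda+3R$ about the origin. Parked robots stay within $2R$ of their targets. They cannot warn each other, and they can be warned only by drifting robots in $\mathcal B$.

By (1) with $\lambda'=0$, any lane that meets $\mathcal B$ has speed at least $2V/X_0$. All positions at tick $n+1$ have norm at most $\Pi n$. Hence the robots that are drifting at tick $n$ are outside $\mathcal B$ for good by time $\Pi n$. A robot that departs later is outside $\mathcal B$ for good within time $\Pi$ of its departure.

Every departure follows a warned tick by at most $2T$. It therefore occurs by time $\Pi n$, or within time $\Pi$ of an earlier departure. There are at most $N$ departures, so all of them occur by time $\Pi n$. After a further time $\Pi$, the remaining parked robots are at rest at their targets and are no longer warned.

*Step 2: they disperse.* At that moment the drifting robots are on lanes, and these lanes are distinct by Theorem 1. Choose $X$ with
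$$100R+4V^2\le X\le\Pi n$$
that bounds their norms, their mutual distances and their distances from all targets. By (1), their speeds and relative speeds are at least $2V/X$. After a further time $X^2/V$, all these distances are at least $X$ and remain so. This happens by time $\Pi n^2$, and hence before tick $n^3$.

*Step 3: they stop.* An unwarned stopping robot comes to rest within time $V+T$ and travels at most $2V^2$. By the choice of $X$, no warning occurs while the robots stop. Before tick $n^4$ all robots are parked and at rest. The new stations and all $N$ targets are pairwise at least $100R$ apart.

*Step 4: they return one at a time.* Every station is within $\Pi n^3$ of its robot's target. So the time in Lemma 4 is less than $n^4$ periods. Since $N\le n$, the lemma applies in turn to each robot that is not yet at its target.

At the end of the epoch all robots are parked at rest at their targets. Nobody is warned again, and the schedule leaves them alone. ∎

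**Remark 3.** Compared with [1, Thm. 2], the conclusion is arrival for every instance that meets the separation conditions, and collinear targets are allowed. The required separations are much larger than those in [1]. The exponent $C$ has not been optimized. A robot that is never warned arrives exactly as planned.

### C. Optimality of the Radius

From now on $R$ is the radius of an arbitrary one-bit scheme, and (2) and (3) are not assumed. The lower bound uses the following statement about tubes in $\mathbb R^{d+1}$.

**(K$_d$)** *For every $\varepsilon>0$ there is $k_\varepsilon>0$ with the following property. Let $0<\eta\le1$, and consider $m$ tubes*
$$\{(\xi,s)\in\mathbb R^d\times[0,1]:\ \|\xi-\xi_k-s\beta_k\|\le\eta\},\qquad k=1,\dots,m,$$
*where $\|\xi_k\|,\|\beta_k\|\le2$ and the slopes $\beta_k$ are pairwise at least $\eta$ apart. Then their union has volume at least $k_\varepsilon\,\eta^{\varepsilon}\,m\,\eta^d$.*

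This is the Kakeya volume estimate for direction-separated tubes. Statement (K$_2$) follows from Wang and Zahl [15, Thm. 1.2], since passing between round and slanted tubes changes only constants. Statement (K$_3$) is used here only as a hypothesis.

**Theorem 3.** *Let $d=2$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, whenever $B\ge r_{\min}$, every one-bit scheme that is collision-free for all $N$ has, in the original units,*
$$R\ge c_\varepsilon\,r_{\min}\,(B/r_{\min})^{2/3-\varepsilon}.$$
*This holds even if safety is required only for plans whose starts and targets are separated by an arbitrarily large prescribed distance. If (K$_3$) holds, the same bound holds for $d=3$.*

The proof describes plans by finitely many uniform motions $q(t)$, $t\in\mathbb R$, of speed at most $V$. To obtain actual plans, replace each $q(t)$ by $q(\phi(t))$ and relabel the starting time of the mission. Here $\phi$ is one common function, equal to $t$ on a long interval $[-A,A]$ and constant for large positive and large negative $t$, with $0\le\dot\phi\le1$ and $|\ddot\phi|\le1/V$. The robots of each team below have distinct velocities, so a large $A$ separates their starts and targets as much as desired.

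An extra robot can make the bit uninformative, as follows.

**Lemma 5.** *Let $4\tau^2\le R$, let $q$ be a uniform motion, and let $e$ be a unit vector. Suppose that at time $0$ a robot has the position and velocity of $q(t)$, and a second robot, its escort, has those of $q(t)+(R-2\tau t)e$. Whatever admissible inputs they apply, during $[0,2\tau]$ both are warned, and each stays within $2\tau^2$ of its uniform motion.*

*Proof.* Each robot deviates by at most $t^2/2$. Their distance is therefore at most $R-2\tau t+t^2\le R$. ∎

*Proof of Theorem 3.* First let two plans meet head-on, each at speed $V$. The first warning comes a time $R/(2V)$ before the planned meeting. At the meeting time the robots are thus at most $(R/2V)^2$ apart. Hence $R\ge2V$.

*Step 1: scales.* Let $J\ge2$ be an integer, to be chosen later, and put
$$\omega=\frac V{20J},\qquad\tau=\frac R\omega\ge40J,\qquad\ell=2\tau^2,\qquad\Theta=\frac\ell\omega.$$
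Suppose that
$$2R^3\le\omega^4,\qquad\text{that is,}\qquad\tau\le\omega/\ell.\tag{5}$$
Then $\Theta\le1/40$ and $2J\ell\le\omega<R$. In particular $4\tau^2\le R$ and $\ell\le V$.

*Step 2: a team of $2J$ robots.* Let $e_1,e_2$ be the first two coordinate vectors, and put $\nu_i=10i\omega e_1$. Robot $i\le J$ is given one of the plans
$$q(t)=y+(t-\tau)\nu,$$
where
$$y\in7\ell\,\{1,\dots,J\}^d,\qquad\nu\in\nu_i+\frac{3\omega}{\ell}\mathbb Z^d,\qquad\|\nu-\nu_i\|\le\omega.$$
Robot $J+i$ is its escort, with $e=e_2$. All planned speeds are at most $V/2+\omega+2\tau\le V$.

For $t<0$, each escort's plan is more than $R$ from that of its robot. The first coordinates of plans from different pairs differ by at least $8\omega\tau-7J\ell>R$. So nobody is warned before time $0$, and everyone follows the plan until then.

By Lemma 5, the bit of robot $i$ equals $0$ before time $0$ and $1$ on $[0,2\tau]$, whichever plans are chosen for the other pairs. Its trajectory on $[0,2\tau]$ therefore depends only on $(i,y,\nu)$. Call it $\gamma_{i,y,\nu}$.

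*Step 3: the space-time occupied by one robot.* Let
$$E_{i,y}=\bigcup_\nu\big\{(x,t):\ \tau\le t\le\tau+\Theta,\ \ \|x-\gamma_{i,y,\nu}(t)\|<\tfrac12\big\},\qquad E_i=\bigcup_yE_{i,y}.$$
The plans of different pairs can be chosen independently. A common point of $E_i$ and $E_j$ would therefore give a collision in some team. So $E_1,\dots,E_J$ are pairwise disjoint.

Fix $i$ and $y$, and use the coordinates
$$\xi=\frac{x-y-(t-\tau)\nu_i}{\ell},\qquad s=\frac{t-\tau}{\Theta}.$$
On this time window, each trajectory stays within $\Theta^2/2<1/4$ of its tangent motion at time $\tau$. Hence, for each $\nu$, the set $E_{i,y}$ contains a straight tube with
$$\eta=\frac1{4\ell},\qquad\xi_\nu=\frac{\gamma_{i,y,\nu}(\tau)-y}{\ell},\qquad\beta_\nu=\frac{\dot\gamma_{i,y,\nu}(\tau)-\nu_i}{\omega}.$$

Lemma 5 gives $\|\xi_\nu\|\le1$. The acceleration bound and (5) give
$$\|\dot\gamma_{i,y,\nu}(\tau)-\nu\|\le\tau\le\omega/\ell.$$
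Thus $\|\beta_\nu\|\le2$, and the slopes are pairwise at least $1/\ell$ apart. The number of values of $\nu$ is at least a constant times $\ell^d$. Applying (K$_d$) and returning to the coordinates $(x,t)$, we obtain
$$\operatorname{vol}E_{i,y}\ge k'_\varepsilon\,\ell^{-\varepsilon}\,\ell^d\,\Theta,\tag{6}$$
where $k'_\varepsilon>0$ depends only on $\varepsilon$.

*Step 4: there is not enough room.* Every point of $E_{i,y}$ satisfies
$$\|x-y-(t-\tau)\nu_i\|\le\ell+\omega\Theta+\tfrac12\le3\ell.$$
For fixed $i$, the $J^d$ sets $E_{i,y}$ are therefore disjoint, and (6) gives
$$\operatorname{vol}E_i\ge k'_\varepsilon V^{-\varepsilon}(J\ell)^d\Theta.$$
Since $\|y\|\le13J\ell$ and $\Theta\|\nu_i\|\le10J\ell$, all the sets $E_i$ lie in the cylinder $\|x\|\le26J\ell$, $\tau\le t\le\tau+\Theta$. Its volume is at most $52^d(J\ell)^d\Theta$. Disjointness forces $J\le52^dV^\varepsilon/k'_\varepsilon$.

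Choose $J$ to be the smallest integer that is at least $2$ and exceeds this bound. Then (5) must fail, so
$$R>2^{-1/3}\Big(\frac V{20J}\Big)^{4/3}\ge c_\varepsilon V^{4(1-\varepsilon)/3}.$$
Since $V^2=B/r_{\min}\ge1$, the theorem follows. ∎

**Corollary 1.** *For synchronized robots in the free plane, with well-separated starts and targets, the smallest radius in Problem 1 is $r_{\min}(B/r_{\min})^{2/3+o(1)}$ as $B/r_{\min}\to\infty$. Requiring recursive feasibility and arrival does not change the exponent.*

*Proof.* Combine Theorems 1, 2 and 3. ∎

**Remark 4.** The proof of Theorem 3 uses finitely many teams. By fixing the random seeds, it also applies to randomized schemes that are safe with probability one.

### D. The Role of the Clock

**Theorem 4.** *Let $d=2$, and suppose that each robot runs its plan and its rule by its own clock. A one-bit scheme that is collision-free for four robots with well-separated starts and targets, under all constant clock offsets, has $R>B/400$ in the original units.*

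*Proof.* Suppose that $R\le V^2/400$, and put $\tau=10R/V$. Then $4\tau^2\le R$. For $k=1,2$, give robot $k$ the plan $q(t)=\tfrac V2(t-\tau)e_k$ in its own time. Give it an escort with $e=-e_k$ that has the same clock. All planned speeds are at most $V/2+2\tau\le V$.

Let the two clocks differ by at most $2\tau$. Before its own time $0$, each pair is at least $5R$ from the axis of the other pair. Up to its own time $2\tau$, each pair is within $2\tau^2\le R/2$ of its own axis. So no robot is warned before its own time $0$, and Lemma 5 applies. In its own time, the trajectory of robot $k$ on $[0,2\tau]$ is thus independent of the offset.

Robot 1 crosses the square $[-R/2,R/2]^2$ from left to right, and robot 2 crosses it from bottom to top. Their paths therefore share a point, which they reach at their own times $t_1,t_2\in[0,2\tau]$. A clock offset of size $|t_1-t_2|$ puts both robots there at the same instant. ∎

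## V. Conclusion

For synchronized double integrators in free space, with separated starts and targets and large $B/r_{\min}$, one warning bit at range $O(B^{2/3}r_{\min}^{1/3})$ gives recursive feasibility and polynomial-time arrival for any number of robots. The key change is to end each fallback on a lane instead of at rest. In the plane the exponent is optimal, and the common clock cannot be dropped.

The results have clear limits. The matching lower bound in three dimensions is conditional on (K$_3$). The constants are large, so the gain over the braking distance is asymptotic, and no simulations or experiments are reported. Warned robots may travel far before they return, so bounded workspaces and obstacles are not covered.

## Appendix A: Proof of Lemma 1

Let $\theta=2\cos\frac{2\pi}{2d+1}$. Its minimal polynomial is $X^2+X-1$ for $d=2$ and $X^3+X^2-2X-1$ for $d=3$. Both are irreducible modulo $2$, so $\mathbb Z[\theta]/2\mathbb Z[\theta]$ is a field. The map $\sigma:\theta\mapsto\theta^2-2$ generates the Galois group of $\mathbb Q(\theta)$, has order $d$, and preserves $\mathbb Z[\theta]$.

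Put $\Delta(x)=\operatorname{diag}(x,\sigma x,\dots,\sigma^{d-1}x)$. Let $S$ have ones on the superdiagonal, the entry $2$ in the lower left corner, and zeros elsewhere. Then $S^d=2I$ and $S\Delta(x)=\Delta(\sigma x)S$. Define
$$\mathcal O=\Big\{\sum_{k=0}^{d-1}\Delta(x_k)S^k:\ x_k\in\mathbb Z[\theta]\Big\}.$$
The matrices $\Delta(x)$ form a full lattice among the diagonal matrices, because the conjugates of $\theta$ are real and distinct. The supports of $S^0,\dots,S^{d-1}$ partition the entries. So $\mathcal O$ is a full-rank lattice.

*Property 1.* Applying $\sigma$ to the entries of $M\in\mathcal O$ gives $SMS^{-1}$. Thus $\det M$ is an algebraic integer fixed by $\sigma$, and so it lies in $\mathbb Z$.

Modulo $2$, the matrix $M$ is upper triangular with diagonal $\Delta(x_0)$. Hence $\det M\ne0$ if $x_0\notin2\mathbb Z[\theta]$. Otherwise $M=M'S$, where $M'\in\mathcal O$ has coefficients $(x_1,\dots,x_{d-1},x_0/2)$. Every $d$ repetitions of this step halve all the coefficients. If $M\ne0$, the process must therefore reach the first case, and $\det M\ne0$.

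*Property 2.* Right multiplication by $G$ preserves both the covolume and the determinants. By Hadamard's inequality, every nonzero point of $\mathcal OG$ has norm at least $1$.

Minkowski's second theorem [16] states that the product of the successive minima of a lattice in $\mathbb R^m$ is at most $2^m$ times its covolume, divided by the volume of the unit ball. Here all the minima are at least $1$. So $\mathcal OG$ contains $d^2$ independent vectors of norm at most a constant $C_0\ge1$ that does not depend on $G$.

Rounding coordinates with respect to these vectors gives a lattice point within $d^2C_0/2$ of any given matrix. If that point is zero, add one of the vectors. Thus $\rho=(d^2/2+1)C_0$ works. ∎

## Appendix B: Proof of Lemma 4

Let $g$ be the target of robot $i$. Put $D(t)=\|g-p^i(t)\|$ and $\hat n(t)=(g-p^i(t))/D(t)$. We use $wT\le R/160$, which follows from (2) and (3), and the elementary bound
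$$\|\hat n(t)-\hat n(t')\|\le\frac{2\|p^i(t)-p^i(t')\|}{D(t')}.\tag{7}$$

Let $t_0$ be the starting tick, and let $t_1$ be the first tick with $D\le R/2$, or $\infty$ if there is none. We claim that on $[t_0+T,t_1]$:

(a) $\|v^i-w\hat n\|\le w/2$;

(b) every other robot is parked and within $R$ of its station.

All robots are clear at $t_0$, so $v^i(t_0+T)=w\hat n(t_0)$. By (7), both claims hold at $t_0+T$. By continuity, it suffices to assume them up to a time $t$ and derive strict inequalities at $t$. By (a), we have $\|v^i\|\le3w/2$ and $\dot D\le-w/2$.

*Warnings are short.* By (b), the parked robots are at least $98R$ apart, so every warning involves robot $i$. It can be within $R$ of the robot with station $z$ only while
$$\big|D-\|z-g\|\big|\le2R.$$
All such ticks lie in a time window of length $8R/w$, and $D\ge98R$ at each of them. Relative positions change by less than $R$ in one period, so consecutive warned ticks of robot $i$ are caused by the same robot. Each run of warned periods therefore lasts at most $8R/w+T$.

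*Strict form of (b).* A parked robot has speed at most $\delta=w/25$. It can move away from its station only during its window and the following time $2T$. Its distance from the station is thus at most
$$\delta\,(8R/w+2T)<R/2.$$

*Strict form of (a).* At a clear tick $t'<t_1$, the required change of velocity is at most $5w/2<T$. The input is not scaled down, so $v^i(t'+T)=w\hat n(t')$. A subsequent run of warnings changes this velocity by at most $\delta$. Hence $v^i(t)$ is within $\delta$ of a convex combination of vectors $w\hat n(t')$. Here $t'$ is the last clear tick before the current period, or the start of the current period if that tick is clear. There are two cases for each such $t'$.

- If no warned period lies between $t'$ and $t$, then $t-t'\le2T$. The robot has moved at most $3wT\le R/50$, and $D(t')>R/2$.
- Otherwise $t-t'\le8R/w+3T$. The robot has moved at most $13R$, and $D(t')\ge98R-13R=85R$.

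In both cases (7) gives $\|\hat n(t)-\hat n(t')\|<1/3$. Therefore
$$\|v^i(t)-w\hat n(t)\|\le w/25+w/3<w/2.$$

This proves the claim, and it follows that $t_1-t_0\le2D_0/w+2T$. At $t_1$ robot $i$ is clear. It stops in one period, within $R$ of $g$, and becomes parked. No further warning occurs, and every robot is at rest at its station after a further time $O(R/\delta+T)$. Since $T^2\le R$, the total time is $O((D_0+R)/T)$. ∎
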